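\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\G}{\mathcal{G}}


\begin{document}

\title{A short proof of the gradient formula\\
for cost penalization in shape optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the formula of Murea and Tiba for the derivative of the
penalized cost in Dirichlet shape optimization problems. A distance estimate and Green's
formula show that, under their hypotheses, the penalization term is of second order in the
perturbation. Nothing has to be known about the dependence of the Hamiltonian trajectories,
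or of their periods, on the perturbation. A separate argument, again without varying the
period, gives the derivative at an arbitrary pair of controls.

\textbf{Keywords: shape optimization; cost penalization; functional variations;
level functions; directional derivative}
\end{abstract}

\section{Introduction}

In shape optimization, the state equation is posed on the very set that has to be found.
The classical theory handles this by deforming a reference domain, see
\cite{Sokolowski1992}, \cite{Delfour2001}. Fixed domain methods extend the equation to a
larger, known set and describe the geometry by a level function, which becomes a control.

Let $E\subset\subset D\subset\mathbb{R}^2$ be bounded domains, with $D$ of class
$\mathcal{C}^{1,1}$. The model problem, over domains $E\subset\Omega\subset D$, is
\begin{gather}
\min_\Omega \int_E j(\x,y_\Omega(\x))\,d\x, \label{1.1}\\
-\Delta y_\Omega=f \hbox{ in }\Omega,\qquad y_\Omega=0 \hbox{ on }\partial\Omega. \label{1.2}
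\end{gather}
Continuing \cite{Tiba2018}, Murea and Tiba \cite{MT2019} approximate
(\ref{1.1})--(\ref{1.2}) by a control problem in $D$. The boundary condition is replaced by
a penalization term, written as an integral over one period of a Hamiltonian system. Their
central result, \cite[Prop.~3.3]{MT2019}, is the formula for the directional derivative of
the penalized cost at controls whose state vanishes on $\partial\Omega$. Their discrete
gradient and descent algorithm are obtained by discretizing it. This formula is the subject
of the present paper.

The difficulty in \cite{MT2019} is that the period changes with the level function. The
proof there differentiates the trajectories with respect to the perturbation, establishes
the continuity of the period by an argument of Poincar\'e--Bendixson type, and passes to the
limit term by term, both over the original period and between the two periods. The same
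authors later showed that the period is differentiable, \cite[Prop.~4.2]{MT2022}, see also
\cite{HMT2024}. This allowed them to weaken or remove the vanishing hypothesis in related
problems, \cite{MT2020}, \cite{MT2022}. That argument still starts from the continuity of
the period and the differentiability of the trajectories.

Our proof needs none of these steps. Under a perturbation of size $\lambda$, the boundary
moves by $O(\lambda)$ and its length stays bounded. The new state is therefore $O(\lambda)$
on the new boundary, and the integral of its square is $O(\lambda^2)$. The tools are
classical. In particular, we bound the length by Green's formula for the gradient of the
level function, a device used for a trace estimate in \cite[Prop.~3.2]{MT2022}.

Section 2 contains the two geometric estimates and Section 3 completes the proof. Section 4
is a complement, in which the vanishing hypothesis is removed by means of the speed method.
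Statements of \cite{MT2019}, \cite{MT2022} are numbered as in the arXiv versions.

\section{Preliminaries}

As in \cite{MT2019}, $\mathcal{F}$ denotes the set of all $g\in\mathcal{C}^2(\overline D)$
such that
\begin{equation}\label{2.1}
g>0 \hbox{ on }\partial D,\qquad g<0 \hbox{ on }\overline E,\qquad
\nabla g\neq0 \hbox{ on }\G=\{\x\in D;\ g(\x)=0\}.
\end{equation}
Let $\Omega_g$ be the component of $\{g<0\}$ containing $E$ and let
$\Gamma=\partial\Omega_g=\overline\Omega_g\cap\G$.

By the implicit function theorem, the compact set $\G$ is locally a $\mathcal{C}^2$ graph,
with $g<0$ on one side and $g>0$ on the other. Hence $\overline\Omega_g$ is relatively open
in $\{g\le0\}$, that is,
\begin{equation}\label{2.2}
\{g\le0\}=\overline\Omega_g\cup K,\qquad
K \hbox{ compact (possibly empty)},\quad K\cap\overline\Omega_g=\emptyset .
\end{equation}
In particular, $\Gamma$ is a union of components of $\G$.

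We write $(b_1,b_2)^\perp=(-b_2,b_1)$. The Hamiltonian system associated to $g$ is
\begin{equation}\label{2.3}
\z'(t)=\nabla g(\z(t))^\perp,\qquad \z(0)=\x^0\in\G .
\end{equation}
The next fact is known, \cite{Tiba2018}. It identifies the penalization term of
\cite{MT2019} with an arclength integral, and we include a proof for completeness.

\begin{proposition}\label{prop:2.1}
The set $\G$ has finitely many components. The solution of (\ref{2.3}) is periodic and, if
$T$ is its least period, it maps $[0,T)$ bijectively onto the component containing $\x^0$.
\end{proposition}

\noindent\textbf{Proof.}
Since $g(\z)$ is constant, $\z$ stays in $\G$ and is defined on $\mathbb{R}$. Since
$\z'\neq0$, the map $\z:\mathbb{R}\to\G$ is open. The orbits thus partition the compact set
$\G$ into connected open subsets. So they are finite in number, compact, and equal to the
components. By compactness, $\z(\mathbb{R})=\z((-n,n))$ for some $n$, and $\z$ is not
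injective. Uniqueness for (\ref{2.3}) gives the periodicity and the injectivity on $[0,T)$.
\quad$\Box$

\medskip
Fix $g\in\mathcal{F}$ and $r\in\mathcal{C}^2(\overline D)$. Put $g_\lambda=g+\lambda r$ and
denote by $\G_\lambda$, $\Gamma_\lambda$ the sets $\G$, $\Gamma$ corresponding to
$g_\lambda$. The letter $C$ stands for constants independent of $\lambda$.

\begin{proposition}\label{prop:2.2}
For $|\lambda|$ small, we have $g_\lambda\in\mathcal{F}$ and
\begin{equation}\label{2.4}
\mathrm{length}(\Gamma_\lambda)\le C,\qquad
d(\x,\Gamma)\le C|\lambda|\quad\hbox{for all }\x\in\Gamma_\lambda .
\end{equation}
\end{proposition}

\noindent\textbf{Proof.}
Let $m=\min_\G|\nabla g|>0$. If $\ba$ is a point of $\G$ nearest to $\x$, then $\x-\ba$ is
parallel to $\nabla g(\ba)$. By Taylor's formula, $|g(\x)|\ge\frac m2|\x-\ba|$ for $\x$ in
an open neighborhood of $\G$. On the rest of $\overline D$, $|g|$ has a positive minimum.
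Hence there is $c>0$ with
\begin{equation}\label{2.5}
d(\x,\G)\le c\,|g(\x)|,\qquad \x\in\overline D .
\end{equation}
On $\G_\lambda$ we have $g=-\lambda r$, so every point of $\G_\lambda$ is within
$\rho=c|\lambda|\max|r|$ of $\G$.

For $|\lambda|$ small, it follows that $|\nabla g_\lambda|\ge m/2$ on $\G_\lambda$. The sign
conditions in (\ref{2.1}) persist as well, so $g_\lambda\in\mathcal{F}$. The open set
$\{g_\lambda<0\}$ has boundary $\G_\lambda$ and outer normal
$\nabla g_\lambda/|\nabla g_\lambda|$. Green's formula gives the first estimate:
$$
\frac m2\,\mathrm{length}(\G_\lambda)\le\int_{\G_\lambda}|\nabla g_\lambda|\,d\sigma
=\int_{\{g_\lambda<0\}}\Delta g_\lambda\,d\x\le C .
$$

It remains to replace $\G$ by $\Gamma$ in the distance bound. At a point of
$\overline\Omega_{g_\lambda}$, either $g\le0$ or $0<g\le|\lambda|\max|r|$. By (\ref{2.2})
and (\ref{2.5}), $\overline\Omega_{g_\lambda}$ is covered by the closed
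$\rho$-neighborhoods of $\overline\Omega_g$ and of $K$, which are disjoint for $|\lambda|$
small. Being connected and containing $E$, it misses the second one. So a point of $\G$
nearest to $\x\in\Gamma_\lambda$ belongs to $\G\setminus K=\Gamma$.
\quad$\Box$

\section{The penalized problem and its derivative}

Let $\epsilon>0$, $2<p<\infty$ and $f\in L^p(D)$. To the controls $g\in\mathcal{F}$,
$u\in L^p(D)$ correspond the state $y$, defined by
\begin{equation}\label{3.1}
-\Delta y=f+(g+\epsilon)_+^2u \hbox{ in }D,\qquad y=0 \hbox{ on }\partial D,
\end{equation}
and the penalized cost
\begin{equation}\label{3.2}
J(g,u)=\int_E j(\x,y(\x))\,d\x+\frac1\epsilon\int_0^{T}y(\z(t))^2|\z'(t)|\,dt .
\end{equation}
One initial point $\x^0$ is taken on each component of $\Gamma$, and the terms involving
$\z$ in $J$ and in its derivative are summed over these components. By
Proposition~\ref{prop:2.1}, the last integral in (\ref{3.2}) equals
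$\int_\Gamma y^2d\sigma$, whatever the initial points.

We use the standard fact that $-\Delta$ is an isomorphism from
$W^{2,p}(D)\cap W^{1,p}_0(D)$ onto $L^p(D)$ when $D$ is a bounded $\mathcal{C}^{1,1}$ domain
and $1<p<\infty$, \cite[Thm.~9.15, Lemma~9.17]{GT}. For $p>2$, $W^{2,p}(D)$ embeds
continuously in $\mathcal{C}^1(\overline D)$.

The Carath\'eodory function $j$ is assumed to be $\mathcal{C}^1$ in its second variable and
bounded in the following weak sense: for each $M>0$ there is $k_M\in L^1(E)$ with
\begin{equation}\label{3.3}
|j(\x,s)|+|\partial_2j(\x,s)|\le k_M(\x),\qquad \x\in E,\ |s|\le M .
\end{equation}

Given a direction $[r,v]\in\mathcal{C}^2(\overline D)\times L^p(D)$, define
$q\in W^{2,p}(D)\cap W^{1,p}_0(D)$ and $\w\in\mathcal{C}^1([0,T])^2$ as the solutions of the
linear problems
\begin{gather}
-\Delta q=(g+\epsilon)_+^2v+2(g+\epsilon)_+u\,r \hbox{ in }D,\qquad
q=0 \hbox{ on }\partial D, \label{3.4}\\
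\w'=\left(\nabla^2g(\z)\,\w+\nabla r(\z)\right)^\perp,\qquad \w(0)=0, \label{3.5}
\end{gather}
where $\nabla^2 g$ is the Hessian matrix. We can now prove the result of Murea and Tiba.

\begin{proposition}\label{prop:3.1}
Let $g\in\mathcal{F}$, $u\in L^p(D)$ and suppose that $y(\z(t))=0$ on $[0,T]$, i.e.\
$y=0$ on $\Gamma$. For every $[r,v]\in\mathcal{C}^2(\overline D)\times L^p(D)$, the function
$\lambda\mapsto J(g+\lambda r,u+\lambda v)$ is differentiable at $0$, with derivative
\begin{equation}\label{3.6}
\begin{split}
&\int_E\partial_2j(\x,y(\x))\,q(\x)\,d\x
+\frac2\epsilon\int_0^T y(\z)\,q(\z)\,|\z'|\,dt\\
&\quad+\frac2\epsilon\int_0^T y(\z)\,\nabla y(\z)\cdot\w\,|\z'|\,dt
+\frac1\epsilon\int_0^T y(\z)^2\,\frac{\z'\cdot\w'}{|\z'|}\,dt .
\end{split}
\end{equation}
\end{proposition}

\noindent\textbf{Proof.}
Let $y_\lambda$ be the state corresponding to $[g_\lambda,u+\lambda v]$. For real $a,b$ we
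have $|(a+b)_+^2-a_+^2-2a_+b|\le b^2$. Therefore $\Delta(y_\lambda-y-\lambda q)$ is
$O(\lambda^2)$ in $L^p(D)$, and
\begin{equation}\label{3.7}
\|y_\lambda-y-\lambda q\|_{\mathcal{C}^1(\overline D)}\le C\lambda^2 .
\end{equation}
By (\ref{3.3}), (\ref{3.7}) and dominated convergence, the derivative of
$\int_Ej(\x,y_\lambda)\,d\x$ at $\lambda=0$ is the first term of (\ref{3.6}).

Take $\x\in\Gamma_\lambda$. By (\ref{2.4}) there is $\ba\in\Gamma$ with
$|\x-\ba|\le C|\lambda|$, and the segment $[\ba,\x]$ lies in $D$ for $|\lambda|$ small.
As $y(\ba)=0$ and $y\in\mathcal{C}^1(\overline D)$,
$$
|y_\lambda(\x)|\le|y_\lambda(\x)-y(\x)|+|y(\x)-y(\ba)|\le C|\lambda| .
$$
The length bound in (\ref{2.4}) now gives
\begin{equation}\label{3.8}
0\le\int_{\Gamma_\lambda}y_\lambda^2\,d\sigma\le C\lambda^2 .
\end{equation}
So the penalization term has derivative zero at $\lambda=0$. This is also the value of the
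last three terms of (\ref{3.6}), since each contains the factor $y(\z)$.
\quad$\Box$

\begin{remark}\label{rem:3.1}
In \cite{MT2019}, the direction $r$ belongs to $\mathcal{F}$ and vanishes at $\x^0$, so
that the perturbed trajectory can start from the same point. We did not need these
restrictions. When $r(\x^0)=0$, the perturbed trajectory is a connected subset of
$\G_\lambda$ and, by (\ref{2.5}), it stays within $C|\lambda|$ of the component of $\G$
through $\x^0$. Thus the proof also applies to each boundary curve separately.
\end{remark}

\begin{remark}\label{rem:3.2}
In \cite{MT2019}, $j(\x,\cdot)$ is required to be $\mathcal{C}^1$ and bounded. The bound has
to be understood as covering $\partial_2j$ too, and then (\ref{3.3}) holds. Indeed, for
$j(\x,s)=\sin\left((s-y(\x))/|\x-\ba|^2\right)$, with $\ba\in E$ and $q(\ba)\ne0$, the first
integral in (\ref{3.6}) diverges.
\end{remark}

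\begin{remark}\label{rem:3.3}
The control problem of \cite{MT2019} is posed in $L^2(D)$, and the argument extends to
$p=2$. Then (\ref{3.7}) holds in the norm of
$H^2(D)\subset\mathcal{C}^{0,3/4}(\overline D)$, and (\ref{3.8}) holds with
$|\lambda|^{3/2}$ in place of $\lambda^2$. The derivative is again the first term of
(\ref{3.6}).
\end{remark}

\section{The derivative at arbitrary controls}

If $y$ does not vanish on $\Gamma$, the last three terms of (\ref{3.6}) become significant.
We show that the variation of the period can be avoided in this case too, by transporting
the unperturbed trajectory along a flow. The velocity field below is the classical one for
moving level sets, and the fact that tangential displacements contribute only an exact
derivative is the idea behind Hadamard's structure theorem, see \cite{Sokolowski1992},
\cite{Delfour2001}. The link between functional variations and velocity fields is also
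studied by Betz \cite{Betz2025}.

\begin{proposition}\label{prop:4.1}
Let $g\in\mathcal{F}$, $u,v\in L^p(D)$ and let $r\in\mathcal{C}^2(\overline D)$ vanish at
the initial points $\x^0$. Then $\lambda\mapsto J(g+\lambda r,u+\lambda v)$ is
differentiable at $0$, and its derivative is the sum of (\ref{3.6}) and
\begin{equation}\label{4.1}
-\frac1\epsilon\,y(\x^0)^2\,\frac{\z'(T)\cdot\w(T)}{|\z'(T)|}.
\end{equation}
In particular, (\ref{3.6}) is valid as soon as $y$ vanishes at the initial points.
\end{proposition}

\noindent\textbf{Proof.}
Estimate (\ref{3.7}) and the treatment of the integral over $E$ are unchanged. Choose
$\chi\in\mathcal{C}_c^\infty(D\setminus\overline E)$, equal to $1$ on an open neighborhood
$N$ of $\G$ and with $\nabla g\ne0$ on its support. For $\lambda$ in a small interval around
$0$, we have $\G_\lambda\subset N$ and the field
$$
V(\lambda,\cdot)=-\chi\,r\,\frac{\nabla g_\lambda}{|\nabla g_\lambda|^2}
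$$
is $\mathcal{C}^1$, with support in a fixed compact subset of $D\setminus\overline E$. Its
flow, given by $\partial_\lambda\Phi_\lambda=V(\lambda,\Phi_\lambda)$, $\Phi_0=\mathrm{id}$,
consists of $\mathcal{C}^1$ diffeomorphisms of $D$ that fix $E$ pointwise. The Jacobian
matrix is continuous in $(\lambda,\x)$ and satisfies
$\partial_\lambda\nabla\Phi_\lambda=\nabla V(\lambda,\Phi_\lambda)\nabla\Phi_\lambda$,
\cite[Ch.~V]{Hartman}.

For fixed $\x$, the function $h(\lambda)=g_\lambda(\Phi_\lambda(\x))$ has derivative
$((1-\chi)r)(\Phi_\lambda(\x))$, which vanishes near every zero of $h$. So the zero set of
$h$ is open and closed, and $h$ is either identically zero or of constant strict sign. Hence
$\Phi_\lambda$ maps $\{g<0\}$ onto $\{g_\lambda<0\}$, $\Omega_g$ onto $\Omega_{g_\lambda}$
and $\Gamma$ onto $\Gamma_\lambda$. With $\gamma_\lambda=\Phi_\lambda\circ\z$, we get from
(\ref{3.7})
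$$
\int_{\Gamma_\lambda}y_\lambda^2\,d\sigma
=\int_0^T\big((y+\lambda q)(\gamma_\lambda)\big)^2\,|\gamma_\lambda'|\,dt+O(\lambda^2).
$$
The interval is now fixed and we may differentiate under the integral sign. At $\lambda=0$,
we have $\partial_\lambda\gamma_\lambda=\xi$ and $\partial_\lambda\gamma_\lambda'=\xi'$,
where $\xi=V(0,\z)$. Writing $\tau=\z'/|\z'|$, we find the derivative
\begin{equation}\label{4.2}
2\int_0^Ty(\z)q(\z)|\z'|\,dt+\ell(\xi),
\end{equation}
where $\ell$ is the linear functional
$$
\ell(\eta)=\int_0^T\left[2y(\z)\nabla y(\z)\cdot\eta\,|\z'|
+y(\z)^2\,\tau\cdot\eta'\right]dt .
$$

The last two terms of (\ref{3.6}) add up to $\ell(\w)/\epsilon$, so it remains to compare
$\w$ with $\xi$. Put $\mathbf{b}=\nabla^2g(\z)\w+\nabla r(\z)$. By (\ref{2.3}) and
(\ref{3.5}),
$$
\big(\nabla g(\z)\cdot\w+r(\z)\big)'
=\nabla g(\z)^\perp\cdot\mathbf{b}+\nabla g(\z)\cdot\mathbf{b}^\perp=0 .
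$$
As $\w(0)=0$ and $r(\x^0)=0$, this yields
$\nabla g(\z)\cdot\w=-r(\z)=\nabla g(\z)\cdot\xi$. Since $\xi$ is normal to $\Gamma$, we
obtain $\w-\xi=\alpha\tau$ with $\alpha=\w\cdot\tau\in\mathcal{C}^1([0,T])$. Finally,
$\tau\cdot(\alpha\tau)'=\alpha'$, whence
$$
\ell(\w)-\ell(\xi)=\int_0^T\big(y(\z)^2\alpha\big)'\,dt=y(\x^0)^2\,\w(T)\cdot\tau(T).
$$
Inserting this in (\ref{4.2}) and dividing by $\epsilon$ gives the result.
\quad$\Box$

\begin{remark}\label{rem:4.1}
Since $\xi(T)=0$, we have $\w(T)=-\theta\,\z'(T)$ for some real $\theta$, and (\ref{4.1})
equals $\theta\,y(\x^0)^2|\nabla g(\x^0)|/\epsilon$. The analogous term for Neumann problems
is due to Murea and Tiba \cite[Prop.~4.3]{MT2022}, who obtain $\theta$ as the derivative of
the period. Here it arises as the endpoint value of an exact derivative.
\end{remark}

\begin{example}\label{ex:4.1}
The term (\ref{4.1}) cannot be omitted in general. Take $f=1$, $u=v=0$ and $r=g$. Neither
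the domain nor the state depends on $\lambda$, so the derivative is zero. On the other hand,
$q=0$ and $\w(t)=t\,\z'(t)$, so (\ref{3.6}) equals $T\,y(\x^0)^2|\nabla g(\x^0)|/\epsilon$.
This is positive by the maximum principle, and (\ref{4.1}) cancels it.
\end{example}

\begin{thebibliography}{99}

\bibitem{Betz2025}
L. Betz, A novel way of computing the shape derivative for a class of non-smooth PDEs and
its impact on deriving necessary conditions for locally optimal shapes, arXiv:2511.16127.

\bibitem{Delfour2001}
M.C. Delfour, J.-P. Zol\'esio, \emph{Shapes and Geometries}, SIAM, Philadelphia, 2001.

\bibitem{GT}
D. Gilbarg, N.S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order},
2nd ed., Springer, Berlin, 1983.

\bibitem{HMT2024}
A. Halanay, C.M. Murea, D. Tiba, Some properties of the period for certain ordinary
differential systems and applications to topology optimization of variational inequalities,
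\emph{Banach Center Publ.} 127 (2024), 129--146.

\bibitem{Hartman}
P. Hartman, \emph{Ordinary Differential Equations}, Wiley, New York, 1964.

\bibitem{MT2019}
C.M. Murea, D. Tiba, Topological optimization via cost penalization,
\emph{Topol. Methods Nonlinear Anal.} 54 (2019), no. 2B, 1023--1050; arXiv:1811.11508.

\bibitem{MT2020}
C.M. Murea, D. Tiba, Implicit parametrizations in shape optimization: boundary observation,
arXiv:2003.10384.

\bibitem{MT2022}
C.M. Murea, D. Tiba, Periodic Hamiltonian systems in shape optimization problems with
Neumann boundary conditions, \emph{J. Differential Equations} 321 (2022); arXiv:2006.09098.

\bibitem{Sokolowski1992}
J. Soko\l owski, J.-P. Zol\'esio, \emph{Introduction to Shape Optimization. Shape
Sensitivity Analysis}, Springer, Berlin, 1992.

\bibitem{Tiba2018}
D. Tiba, A penalization approach in shape optimization,
\emph{Atti Accad. Peloritana Pericolanti Cl. Sci. Fis. Mat. Natur.} 96 (2018), no. 1, A8.

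\end{thebibliography}

\end{document}
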